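# The least harm of collaboration in personalized Gaussian mean estimation with finite messages

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $m$ users who each estimate their own Gaussian mean in $\mathbb R^d$ after one round of broadcast. With unlimited communication, the James–Stein estimator gains from collaboration and never has larger total risk than local estimation. We ask how much of this guarantee is lost when each message takes one of $K$ values. For a fixed gain, we determine the order of the least worst-case excess risk $\varepsilon$ on an iterated logarithmic scale. If $d=1$, then $\ln\ln(1/\varepsilon)=\Theta(K^{m-2})$. If $d=2$, then $1/\varepsilon$ is a tower of exponentials of height $\Theta(K^{m-1})$. If $d\ge3$, then $\varepsilon=0$ for large $K$. When only the expected message length is constrained, ten bits per user give bounded total regret and no excess risk, for $d=1$ and every $m\ge3$.**

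## I. Introduction

Users with little data can improve their individual estimates by collaborating, even when their data have different distributions. Hierarchical models explain this by drawing the users' parameters from a common population [12]. Zhou and Diggavi [16] studied the Gaussian case. They showed that James–Stein estimators have order-optimal total regret, and that the same order is attainable with limited communication over a bounded family of populations.

James–Stein estimators also have a guarantee that needs no population model. Their total risk is at most that of local estimation for *every* configuration of the means. A user who sends finitely many bits cannot tell the others how far away its data lie, so this guarantee is in doubt once messages are finite. This leads to our question: *if collaboration is to give a fixed gain somewhere, how much harm must it do in the worst case, and how does the harm depend on the number of bits and of users?*

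**Contributions:** Theorem III.1 answers the question in every dimension. In the scalar case, keeping the harm below $\varepsilon$ takes
$$\frac{1}{m-2}\log_2\ln\ln\frac1\varepsilon+O(1)$$
bits per user. The scheme (Theorem III.2) approaches the risk of the estimators of [16] on any bounded set. It passes the excess risk outward through many scales, and obtains the exponent $m-2$ by reusing each message at many of them. The lower bound (Theorem III.7) holds for arbitrary randomized encoders and shows that this amount of reuse is order-optimal. Theorem IV.1 shows that under the entropy constraint of [16] the harm can be removed entirely while keeping order-optimal regret.

**Organization:** Section II sets up the problem. Section III treats fixed-length messages, and Section IV treats the entropy constraint. Supporting calculations are in the appendix.

## II. Problem Setting

There are $m\ge2$ users, and user $i$ holds $n$ samples from $\mathcal N(\theta_i,\sigma_o^2\mathbb I_d)$. Their average $x_i$ is sufficient. We rescale so that $\sigma_o^2/n=1$, so the $x_i\sim\mathcal N(\theta_i,\mathbb I_d)$ are independent. Write $x,\theta\in\mathbb R^\nu$ for the stacked vectors, and assume $\nu:=md\ge3$.

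In a *$K$-ary protocol*, user $i$ broadcasts $Z_i=f_i(x_i,U_i)\in\{1,\dots,K\}$, where the $U_i$ are independent private randomness. It then outputs
$$\hat\theta_i=x_i+g_{i,Z_{-i}}(x_i).$$
We call $g_{i,z}$ a *correction*. Corrections may be chosen at random, since averaging over that choice only lowers the risk.

### A. Performance metric

The excess risk over the local estimator $\hat\theta_i=x_i$ is
$$\Delta(\theta)=\mathbb E_\theta\|\hat\theta-\theta\|^2-\nu .$$
The *harm* of a protocol is $\sup_\theta\Delta(\theta)$. It is nonnegative because the local estimator is minimax. We study
$$\mathrm{Harm}(K,\gamma)=\inf\Big\{\sup_\theta\Delta(\theta):\ K\text{-ary protocols with }\Delta(\theta)\le-\gamma\text{ for some }\theta\Big\}.$$

If the $\theta_i$ are i.i.d. from $G=\mathcal N(\mu,\sigma^2\mathbb I_d)$, the total regret of [16] equals $\mathrm{TotReg}(\hat\theta;G)=\nu/(1+\sigma^2)+\mathbb E_G\Delta(\theta)$. So any protocol whose regret is $\gamma$ below that of local estimation, for even one $G$, is included in this infimum.

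Our benchmarks are the James–Stein estimators
$$\hat\theta^{\rm JS}=x-\sum_l\frac{\nu_l-2}{\|\Pi_lx\|^2}\,\Pi_lx,\tag{1}$$
where the $\Pi_l$ project onto mutually orthogonal subspaces of dimensions $\nu_l\ge3$. Their excess risk satisfies $\Delta^{\rm JS}\le0$. The single projection $\Pi=\mathbb I_\nu$ gives $\Delta^{\rm JS}(0)=-(\nu-2)$. The estimators (6) and (8) of [16] also have the form (1).

For a vector field $g$, let $\mathcal Dg=2\operatorname{div}g+\|g\|^2$. For Lipschitz corrections, Stein's identity [14] gives $\Delta(\theta)=\mathbb E_\theta\Psi(x)$, where
$$\Psi(x)=\sum_i\sum_z\mathbb P(Z_{-i}=z\mid x)\,\mathcal Dg_{i,z}(x_i).\tag{2}$$
Pointwise inequalities involving $\mathcal D$ are meant almost everywhere. We write $\ln^*y$ for the number of logarithms needed to bring $y$ to at most $1$.

### B. Related works

The local estimator is admissible exactly when the total dimension is at most two [13], [10]. The closest earlier result to ours is Gutmann's theorem [8] that Stein's effect cannot occur when the sample spaces are finite. Here each user keeps its continuous observation and only the messages are finite. Still, Gutmann's theorem leads one to expect positive harm when $d\le2$. Our subject is its size.

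Trading a gain at some parameters against maximal risk is classical without communication constraints [9], [7], [2], [5]. Our lower bound starts from Blyth's diffuse priors [3]. Our picture of excess risk being carried to infinity comes from Brown's link between inadmissibility and transience [4].

Work on distributed estimation [15], [1], [6] concerns minimax rates for one common parameter. Encoders that reuse a symbol at many locations, and the resulting aliasing, appear there too [6], [11]. We are not aware of earlier bounds on the harm in terms of message size.

## III. Personalized estimation with fixed-length messages

**Theorem III.1.** *Fix $m$, $d$ and $0<\gamma<md-2$. As $K\to\infty$,*
$$\ln\ln\frac1{\mathrm{Harm}(K,\gamma)}=\Theta(K^{m-2})\quad\text{if }d=1,\qquad \ln^*\frac1{\mathrm{Harm}(K,\gamma)}=\Theta(K^{m-1})\quad\text{if }d=2.$$
*If $d\ge3$, then $\mathrm{Harm}(K,\gamma)=0$ for all large $K$.*

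*Remark:* The theorem follows from Theorem III.7 and from Theorem III.2, applied with $\Pi=\mathbb I_\nu$, $\Omega=\{0\}$ and $\eta=\nu-2-\gamma$. The orders are the same whether we ask for a tiny gain at one point or for nearly the James–Stein risk on a large ball.

### A. Estimation via a ladder of shrinkage steps

**Theorem III.2.** *Fix an estimator (1), a bounded set $\Omega\subset\mathbb R^\nu$ and $\eta>0$. There is $c>0$ such that, for all large $K$, some $K$-ary protocol has $\Delta\le\Delta^{\rm JS}+\eta$ on $\Omega$ and harm at most $\varepsilon_K$, where*

- *$\ln\ln(1/\varepsilon_K)\ge cK^{m-2}$ if $d=1$;*
- *$\ln^*(1/\varepsilon_K)\ge cK^{m-1}$ if $d=2$;*
- *$\varepsilon_K=0$ if $d\ge3$.*

*Remark:* We have $\Delta-\Delta^{\rm JS}\le\nu+1$ everywhere. Taking $\Omega$ large therefore brings the total regret within $2\eta$ of the James–Stein regret, uniformly over Gaussian populations with bounded mean and variance.

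The scheme applies a quantized James–Stein rule on a bounded region, which creates excess risk near the boundary. One user cancels this excess by a slight shrinkage, at the cost of a smaller excess on a larger region. Another user cancels that one, and so on. Until the proof of Theorem III.2, let $d\in\{1,2\}$. The basic step is the following lemma, proved in Appendix A.

**Lemma III.3.** *For $2\le r\le r'/2$ there is a Lipschitz field $g_{r,r'}$ on $\mathbb R^d$, vanishing for $\|y\|\ge r'$, such that*
$$\mathcal Dg_{r,r'}(y)\le-\kappa(r,r')\mathbf 1\{\|y\|\le r\}+12(r')^{-2}\mathbf 1\{\|y\|\le r'\}.$$
*Here $\kappa=1/(rr')$ if $d=1$, and $\kappa=1/(r^2\ln r')$ if $d=2$.*

**Scales.** Let $k=4-d$, and let $\ell_0=R$ be large. If $d=1$, put $\ell_{e+1}=\ell_e^{6/5}$. If $d=2$, put $\ell_1=R^2$ and $\ell_{e+1}=\exp(\ell_e^{1/4})$ for $e\ge1$. Define
$$g_e=g_{\ell_e,\ell_{e+k}},\qquad p_e=\ell_e^{-1/(8m)},\qquad \delta_e=\ell_e^{-1/8}\kappa(\ell_e,\ell_{e+k}),\qquad \rho=m\sum_{e\ge0}p_e .$$
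Then $\rho\to0$ as $R\to\infty$. Fix an integer $h$ with $(6/5)^{h-1}\ge24m$. For large $R$ and all $e\ge0$,
$$\delta_0\ge R^{-2.9},\qquad \ell_{e+k}^{-2}\le R^{-1/40}\delta_{e+1},\qquad p_{e+h}\le\delta_e\le1/\ell_e.\tag{3}$$
For $d=1$, these follow from $\delta_e=\ell_e^{-2.853}$ and $\ell_{e+3}^{-2}=\ell_{e+1}^{-2.88}$. For $d=2$, they follow from $\ell_{e+1}\ge\ell_e^2$ and $\delta_e=\ell_e^{-17/8}\ell_{e+1}^{-1/4}\ge\ell_{e+1}^{-21/16}$.

**Roles.** Using new messages at every stage would allow only $O(K)$ stages. Instead, the senders jointly spell out the stage number in base $b$. Put
$$A=h+2,\qquad H=5A,\qquad L=m-k,\qquad N=b^{L+1},$$
where $b\ge A$ is an integer. There are $m$ roles: the *actor*, who shrinks, and the following $m-1$ sending roles.

| Sending role $j$ | Block $b_j$ | Reach $c_j$ | Period $P_j$ |
|---|---|---|---|
| digit $0$ | $1$ | $1$ | $Hb$ |
| digit $r$, $1\le r\le L$ | $b^r$ | $2b^r$ | $Hb^{r+1}$ |
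| checker (only if $d=1$) | $1$ | $2$ | $H(b-1)$ |

A *start* of role $j$ is a multiple $s$ of $b_j$ in $[0,N)$. Its *label* is $(j,\ s\bmod P_j)$. There are at most $mHb$ labels.

Write $[e]_j=b_j\lfloor e/b_j\rfloor$. The labels of stage $e\in\{0,\dots,N-1\}$ are those of its $m-1$ starts $[e]_j$. Distinct stages have distinct label sets. Indeed, at the largest $r$ for which their digit-$r$ starts differ, the difference is less than $b^{r+1}$.

The *ladder* is the following protocol.

- **Encoding.** For a label $\lambda$ of role $j$, let $s_\lambda(y)$ be the least start $s$ with label $\lambda$ such that $\|y\|\le\ell_{s+c_j}$. A user observing $y$ sends $\lambda$ with probability $p_{s_\lambda(y)}$, or with probability zero if there is no such start. These probabilities sum to at most $\rho$. With the remaining probability the user sends a blank.
- **Decoding.** A user who receives exactly the labels of stage $e$, in any order, applies the correction $g_e$. Otherwise it applies no correction.

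**Lemma III.4.** *If $R$ exceeds a constant depending only on $m$, then for every $b\ge A$ the ladder satisfies*
$$\Psi(x)\le-\tfrac12R^{-2.9}\,\mathbf 1\{\max_i\|x_i\|\le R\}+1/\ell_N .$$

To prove this, say that user $i$ *fits* the actor role at stage $e\ge0$ if $\|x_i\|\le\ell_e$. It fits sending role $j$ if $\|x_i\|\le\ell_{[e]_j+c_j}$. Let $Q_e$ be the set of $x$ for which the roles can be assigned bijectively to users who fit them at stage $e$.

Because labels are reused, a distant user can trigger an early stage by mistake. The next lemma shows that a suitable later stage is then available to cancel the resulting loss.

**Lemma III.5** (Aliasing). *Fix a stage $e<N$ and an assignment of roles in which the actor's observation has norm at most $\ell_{e+k}$. For each sending role $j$, let $s_j\equiv[e]_j\pmod{P_j}$ be a start such that the observation in role $j$ has norm at most $\ell_{s_j+c_j}$. Suppose $s_j>[e]_j$ for some $j$. Then $e^*=\max_js_j-h$ lies in $[e,N)$, and $x\in Q_{e^*}$.*

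*Proof of Lemma III.5.* Let $s^*=\max_js_j$ and $\Gamma=s^*-e$. If $s_j>[e]_j$, then $\Gamma>P_j-b_j$. This bound is at least $4b^{r+1}$ for digit $r$, and at least $4b$ for the checker. Since $\Gamma<N$, there is $q\in\{1,\dots,L\}$ with
$$4b^q\le\Gamma<4b^{q+1}.$$
In particular $e+k\le e^*<N$.

Call a user *small* if its observation has norm at most $\ell_{e^*}$. A small user fits every role at stage $e^*$. Give digit $r$ the *level* $r$, and give the checker level $0$. We have three facts.

1. The actor is small, since $e+k\le e^*$.
2. For digits $r\ge q$ we have $s_r\le[e]_r$, since otherwise $\Gamma>4b^{q+1}$. Thus the digits above $q$ still fit their own roles at stage $e^*$. Digit $q$ is small, since $s_q+2b^q\le e+2b^q\le e^*$.
3. A user of level $r<q$ fits every digit role $r'>r$ at stage $e^*$. Indeed,
$$s_j+c_j\le e^*+h+2b^r\le e^*+b^{r+1}\le[e^*]_{r'}+2b^{r'}.$$

If $d=2$, move digits $0,\dots,q-1$ up one level. The two small users fill the roles of actor and digit $0$, so $x\in Q_{e^*}$.

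If $d=1$, we claim that some user of level below $q$ is also small. Suppose not. Then each role $j$ of level below $q$ has $s_j+c_j>e^*$, so $0\le s^*-s_j<Ab_j$. The number $n_j=s_j-[e]_j$ is a multiple of $P_j$, and
$$|\Gamma-n_j|=|(s^*-s_j)-(e-[e]_j)|<Ab_j .$$
For $1\le r<q$, the difference $n_r-n_{r-1}$ is a multiple of $Hb^r$ with absolute value less than $2Ab^r$, so it is zero. Similarly, $n_0-n_{\rm checker}$ is a multiple of $H$ with absolute value less than $2A$, so it is zero.

Hence $n_0$ is divisible by both $Hb^q$ and $H(b-1)$. As $b$ and $b-1$ are coprime, it is divisible by $Hb^q(b-1)\ge5b^{q+1}$. But $0<\Gamma-A<n_0<\Gamma+A<5b^{q+1}$, a contradiction.

The three small users now fill the roles of actor, digit $0$ and checker. The remaining $q$ users of level below $q$ have sorted levels at most $0,1,\dots,q-1$. By fact 3 they fill digits $1,\dots,q$. □

*Proof of Lemma III.4.* Expand (2) over stages $e<N$ and the $m!$ assignments of roles, and apply Lemma III.3 to each term. Let $\Sigma(x)=\sum_{e<N}\delta_e\mathbf 1_{Q_e}(x)$.

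If $x\in Q_e$, then in some assignment the actor has norm at most $\ell_e$ and every required label is sent with probability at least $p_e$. Since $p_e^{m-1}\ge\ell_e^{-1/8}$, the negative terms sum to at most $-\Sigma(x)$.

A nonzero positive term equals $12\ell_{e+k}^{-2}\prod_jp_{s_j}$, where the $s_j$ are the starts selected by the encoders. In such a term the actor has norm at most $\ell_{e+k}$. There are two cases.

*Case 1: $s_j\le[e]_j$ for all $j$.* Then $x\in Q_{e+1}$, by the following reassignment. Digits $r\ge1$ keep their roles, and digit $0$ becomes the actor. If $d=2$, the old actor becomes digit $0$. If $d=1$, the checker becomes digit $0$ and the old actor becomes the checker. By (3), these terms sum to at most
$$12\,m!\,R^{-1/40}(\Sigma(x)+\delta_N)\le\tfrac14(\Sigma(x)+\delta_N).$$

*Case 2: $s_j>[e]_j$ for some $j$.* Lemma III.5 and (3) give $\prod_jp_{s_j}\le p_{e^*+h}\le\delta_{e^*}\le\Sigma(x)$. These terms therefore sum to at most
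$$12\,m!\sum_e\ell_{e+k}^{-2}\,\Sigma(x)\le\tfrac14\Sigma(x).$$

Thus $\Psi\le-\Sigma/2+\delta_N$. Since $Q_0$ contains $\{\max_i\|x_i\|\le R\}$, the lemma follows from (3). □

The last ingredient, proved in Appendix B, is a rapidly decaying version of the James–Stein correction.

**Lemma III.6.** *For any $d$, and with the data of Theorem III.2, there is a smooth field $u$ on $\mathbb R^\nu$ whose first derivatives have polynomial growth, such that*
$$\mathcal Du\le0,\qquad\|u(x)\|\le C(1+\|x\|)^{-2},\qquad\mathbb E_\theta\mathcal Du\le\Delta^{\rm JS}(\theta)+\eta/2\ \text{ on }\Omega .$$

*Proof of Theorem III.2.* Let $0\le\chi\le1$ be smooth, equal to $1$ on the ball of radius $1/2$, and supported in the open unit ball. Put $\chi_R(x)=\chi(x/R)$. Since $\chi_R^2\le\chi_R$,
$$\mathcal D(\chi_Ru)\le\chi_R\mathcal Du+2u\cdot\nabla\chi_R\le\chi_R\mathcal Du+C_1R^{-3},$$
where $C_1$ does not depend on $R$.

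Partition the ball of radius $R$ in $\mathbb R^d$ into finitely many cells. In the *quantized rule*, each user reports its cell or the symbol "outside". If user $i$ receives $m-1$ cells, its correction is the $i$-th block of $\chi_Ru$, with the other observations replaced by representatives of their cells.

The function (2) of this rule vanishes when some $\|x_i\|>R$. By uniform continuity, for fine enough cells it is at most
$$\chi_R\mathcal Du+(C_1+1)R^{-3}\mathbf 1\{\max_i\|x_i\|\le R\}.\tag{4}$$

Let $d\le2$. Each user sends its quantized report with probability $1-\rho$, sends ladder labels with the probabilities given above, and otherwise sends a blank. The two decoders respond to disjoint sets of messages. For large $R$, the negative term of Lemma III.4 cancels the last term of (4), so
$$\Psi\le(1-\rho)^{m-1}\chi_R\mathcal Du+1/\ell_N .$$
The harm is therefore at most $1/\ell_N$. As $R\to\infty$, the expectation of the right side tends to $\mathbb E_\theta\mathcal Du$, uniformly over $\theta\in\Omega$ and $b$. Fix $R$ large enough that $\Delta\le\Delta^{\rm JS}+\eta$ on $\Omega$.

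The alphabet has at most $K_1+mHb$ symbols, where $K_1$ does not depend on $b$. Take $b=\lfloor(K-K_1)/(mH)\rfloor$. If $d=1$, then $N=b^{m-2}$ and $\ln\ell_N=(6/5)^N\ln R$. If $d=2$, then $N=b^{m-1}$ and $\ell_{e+2}\ge\exp(\ell_e)$ for $e\ge1$, so $\ln^*\ell_N\ge N/2-1$.

If $d\ge3$, no ladder is needed. All users send quantized reports. With probability $R^{-1/2}$, a user ignores the reports and applies $g(y)=-y/(1+\|y\|^2)$, for which
$$\mathcal Dg(y)=-\frac{2d+(2d-5)\|y\|^2}{(1+\|y\|^2)^2}\le-\frac1{1+\|y\|^2}.$$
For large $R$ this cancels the last term of (4). Hence $\Psi\le(1-R^{-1/2})\chi_R\mathcal Du\le0$, and the bound on $\Omega$ follows as before. □

### B. Lower bound on the harm

At each scale of a diffuse prior, some correction must be lowering the Bayes risk. We bound the range of scales over which any one correction can do so. There are $mK^{m-1}$ corrections, which gives the order for $d=2$. For $d=1$, the range is limited as soon as $m-2$ of the correction's messages have been used together before.

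**Theorem III.7.** *Let $d\in\{1,2\}$ and $\varepsilon\in(0,1]$. Suppose a $K$-ary protocol has $\Delta\le\varepsilon$ everywhere and $\Delta\le-\gamma<0$ somewhere. Then, with $C=C(m,\gamma)$,*
$$\ln(1/\varepsilon)\le C\,(4m)^{\binom m2K^{m-2}}\ln(2K)\quad\text{if }d=1,$$
$$\ln^*(1/\varepsilon)\le mK^{m-1}+\ln^*K+C\quad\text{if }d=2.$$

*Proof of Theorem III.7.* By translation, assume $\Delta(0)\le-\gamma$. The function
$$\Xi(\theta)=e^{\|\theta\|^2/2}\,\mathbb E_\theta\|\hat\theta\|^2=\mathbb E_0\big[\|\hat\theta\|^2e^{\theta\cdot x}\big]$$
is convex. It satisfies $\Xi(0)\le\nu-\gamma$, and it is at most $C_\nu=\sqrt e(\sqrt{\nu+1}+1)^2$ on the unit sphere. Hence $\Xi(\theta)\le\nu-\gamma+C_\nu\|\theta\|$ in the unit ball. Since $\nu+\Delta(\theta)\le(\sqrt{\Xi(\theta)}+\|\theta\|)^2$, we get $\Delta\le-\gamma/2$ on a ball about $0$ whose radius depends only on $\nu$ and $\gamma$.

Under the prior $\mathcal N(0,(t-1)\mathbb I_\nu)$ with $t\ge2$, it follows that $\mathbb E\Delta\le\varepsilon-2ct^{-\nu/2}$ for some $c=c(\nu,\gamma)\in(0,1]$. Put $T=(c/\varepsilon)^{2/\nu}$. We may assume $T\ge2$, as otherwise the claims are immediate.

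Let $\omega_t(y)=(2\pi)^{-d/2}e^{-\|y\|^2/(2t)}$. The *mass* of message $z$ of user $j$ is
$$\int\mathbb P(Z_j=z\mid x_j=y)\,\omega_t(y)\,dy.$$
It is nondecreasing in $t$ and at most $t^{d/2}$. Discard messages of zero mass.

A *rule* $\alpha=(i,z_{-i})$ consists of a user and a message from each other user. There are at most $J=mK^{m-1}$ rules. Let $M_\alpha(t)$ be the product of the rule's $m-1$ masses, and put
$$E_\alpha(t)=\int\|g_\alpha\|^2\omega_t,\qquad F_\alpha(t)=-\frac1t\int g_\alpha(y)\cdot y\ \omega_t(y)\,dy .$$
Bounded risk makes these integrals finite for every $t$, and hence smooth in $t$. Also $E_\alpha$ is nondecreasing.

Under the prior, the $x_i$ are independent with density $t^{-d/2}\omega_t$, and $\mathbb E[x_i-\theta_i\mid x]=x_i/t$. Therefore
$$\sum_\alpha M_\alpha(2F_\alpha-E_\alpha)=-t^{\nu/2}\,\mathbb E\Delta\ge c\qquad(2\le t\le T).\tag{5}$$
Two applications of Cauchy–Schwarz give
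$$F_\alpha^2\le d\,t^{d/2-1}E_\alpha,\qquad F_\alpha^2\le2t^{d/2}E_\alpha'.\tag{6}$$
Set $\Lambda=64J^3/c^2$. Below, the *length* of a set of scales means its measure under $dt/t$.

**The case $d=1$.** Put $a_\alpha=t^{1/4}\sqrt{E_\alpha}$ and $\mathcal E=c+\frac12\sum_\alpha M_\alpha E_\alpha$. By (6), $F_\alpha\le t^{-1/2}a_\alpha$, so $2F_\alpha\le E_\alpha/2$ whenever $a_\alpha>4$. Thus (5) gives
$$\mathcal E\le2t^{-1/2}\sum_{\alpha:\,a_\alpha\le4}M_\alpha a_\alpha .$$
Call $\alpha$ *active* at $t\in[2,T]$ if $a_\alpha\le4$ and $2Jt^{-1/2}M_\alpha a_\alpha\ge\mathcal E$. The active sets are closed and cover $[2,T]$.

A *face* is a set of $m-2$ users together with a message from each. There are at most $\binom m2K^{m-2}$ faces. A rule has $m-1\ge2$ faces, and any two of them determine it. Let $M_f$ be the product of the masses in face $f$. The *birth time* $t_f$ is the first scale at which a rule containing $f$ is active, if there is one.

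Let $\beta$ be a rule containing $f$ that is active at $t_f$, and write $M_\beta=M_fM_*$. At $t=t_f$, activity gives $M_\beta^2E_\beta\ge c^2t^{1/2}/(4J^2)$, while $M_f^2M_*\le t^{m-2}t^{1/2}$. Hence
$$M_*E_\beta\ge\frac{c^2}{4J^2t_f^{m-2}}.$$
The left side is nondecreasing, so this holds for all $t\ge t_f$.

Now let $\alpha$ be any rule containing $f$ that is active at $t$. Then $t\ge t_f$ and $M_\alpha\le t^{1/2}M_f$, so
$$4\ge a_\alpha\ge\frac{\mathcal E}{2JM_f}\ge\frac{M_*E_\beta}{4J}\ge\frac{4}{\Lambda t_f^{m-2}} .$$
Since $t^{-1/4}a_\alpha$ is nondecreasing, the active set of $\alpha$ has length at most $4\ln(\Lambda t_f^{m-2})\le4m\ln(\Lambda t_f)$. This holds for *each* face $f$ of $\alpha$.

List the birth times as $2=t_1\le\dots\le t_I$. Put $t_{I+1}=T$ and $v_q=\ln(\Lambda t_q)$. A rule that is active before $t_{q+1}$ has all its faces among the first $q$. Identify it by its two earliest faces, and bound its length using the earlier one. This gives
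$$v_{q+1}\le v_1+4m\sum_{r<q}(q-r)v_r .$$
Since
$$4m\sum_{r<q}(q-r)(4m)^{r-1}\le\frac{(4m)^{q+1}}{(4m-1)^2}\le\tfrac12(4m)^q,$$
induction gives $v_q\le(4m)^{q-1}v_1$. Thus $\ln T\le(4m)^I\ln(2\Lambda)$ with $I\le\binom m2K^{m-2}$, which proves the first claim.

**The case $d=2$.** Call $\alpha$ active at $t\in[2,T]$ if $M_\alpha(2F_\alpha-E_\alpha)\ge c/J$. By (5), these closed sets cover $[2,T]$. At an active scale, $F_\alpha\ge c/(2Jt^{m-1})$ and $E_\alpha\le2F_\alpha$. By (6),
$$E_\alpha\ge\frac{c^2}{8J^2t^{2m-2}},\qquad\frac1t\le\frac{8E_\alpha'}{E_\alpha^2}.$$
Let $t_\alpha$ be the first active scale of $\alpha$. Integrating the second inequality bounds the length of its active set by $8/E_\alpha(t_\alpha)\le\Lambda t_\alpha^{2m-2}/J$.

List the first active scales as $2=t_1\le\dots\le t_I$, where $I\le J$, and put $t_{I+1}=T$. Then $\ln(t_{q+1}/2)\le\Lambda t_q^{2m-2}$, and so $\ln(\Lambda t_{q+1})\le(\Lambda t_q)^{2m}$. The numbers $w_q=4m(\Lambda t_q)^{2m}$ therefore satisfy
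$$w_{q+1}\le4m\,e^{w_q/2}\le e^{w_q}.$$
Since $1/\varepsilon=T^m/c\le w_{I+1}$, we obtain $\ln^*(1/\varepsilon)\le J+\ln^*w_1$. Finally, $w_1$ is polynomial in $K$, so $\ln^*w_1\le\ln^*K+C$. □

## IV. Personalized estimation under an entropy constraint

The constraint in [16] bounds the entropy or the expected length of a message, which allows an infinite alphabet. The ladder can then continue forever. We treat the scalar case, where finite alphabets do the most harm, and now let $m$ be arbitrary.

**Theorem IV.1.** *Let $d=1$ and $m\ge3$.*

*(a) For every $B>0$, some protocol with private randomness has $\Delta(\theta)<0$ for all $\theta$, and message entropy at most $B$ under every prior. With common randomness, one-bit messages suffice for $\Delta<0$ everywhere.*

*(b) Let $\mathcal G=\{\mathcal N(\mu,\sigma^2):|\mu|\le\bar\mu,\ \sigma\le\bar\sigma\}$. Some protocol with private randomness has expected message length at most ten bits for every input, has $\Delta(\theta)<0$ for all $\theta\in\mathbb R^m$, and satisfies*
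$$\sup_{G\in\mathcal G}\mathrm{TotReg}(\hat\theta;G)\le C(\bar\mu,\bar\sigma).$$

*Remark:* Local estimation has regret of order $m$. Constant regret is the best possible order even without communication constraints, when $\bar\mu>0$ [16, Appendix A]. The scheme of [16, Theorem IV.3] uses order $\log m$ bits per coordinate and carries no guarantee outside its family of populations.

*Proof of Theorem IV.1(a).* Run the ladder on three users with $N=\infty$, and give every start its own label. All other users send blanks and estimate locally. The series in (2) converges absolutely, and Case 2 in the proof of Lemma III.4 never occurs. That proof gives
$$\Psi(x)\le-\tfrac12R^{-2.9}\mathbf 1\{|x_1|,|x_2|,|x_3|\le R\},\tag{7}$$
so $\Delta<0$ everywhere.

Each of the two labels with start $s$ has probability at most $p_s$. The entropy is thus at most $2\sum_sp_s\log_2(1/p_s)+2\rho$, which tends to zero as $R\to\infty$. A prefix code with one bit for the blank and $s+3$ bits for these labels has expected length at most $2$ for large $R$.

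With common randomness, draw each user's candidate label $(j,s)$ publicly, with probability $p_s$. The user sends the bit $\mathbf 1\{|x_i|\le\ell_{s+c_j}\}$, and the receivers read a zero as a blank. This reproduces the same protocol. □

Part (b) adds a plug-in Bayes rule that is used only when its estimated excess risk is negative. The ladder absorbs the rare errors of this test. The proof is in Appendix C.

## V. Conclusion

We determined how much worst-case harm finite messages force on useful collaboration. For scalar data the least harm is $\exp(-\exp(\Theta(K^{m-2})))$. For planar data its reciprocal is a tower of height $\Theta(K^{m-1})$, and from dimension three onward it vanishes for large $K$. In the scalar case, variable-length messages remove the harm at no cost in the order of the regret. The leading constants in Theorem III.1, and its form when $m$ grows with $K$ fixed, remain open.

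## Appendix

### A. Proof of Lemma III.3

For $d=1$, take the odd function that equals $-y/(rr')$ on $[0,r]$, rises linearly to $0$ on $[r,r']$, and vanishes afterwards. Then $g^2\le(r')^{-2}$. Also $2g'=-2/(rr')$ for $|y|<r$, and $2g'\le4(r')^{-2}$ for $r<|y|<r'$.

For $d=2$, write $s=\|y\|$ and take $g(y)=-\psi(s)y/s^2$. Then $\mathcal Dg=(\psi^2-2s\psi')/s^2$. Put $\psi_0=1/\ln(2r'/r)\in[1/\ln r',1]$, and define a continuous $\psi$ in three pieces.

- On $[0,r]$, let $\psi=\psi_0s^2/r^2$. Then $\mathcal Dg\le-3\psi_0/r^2$.
- On $[r,r'/2]$, let $\psi=1/\ln(2r'/s)$. Then $s\psi'=\psi^2$, so $\mathcal Dg\le0$.
- On $[r'/2,r']$, let $\psi$ decrease linearly to zero. Then $\psi\le1$ and $|\psi'|\le2/r'$, so $\mathcal Dg\le12(r')^{-2}$. □

### B. Proof of Lemma III.6

We use Stein's superharmonic construction [14]. For $0<a<1$, put
$$W=\prod_l(a+\|\Pi_lx\|^2)^{(\nu_l-2)/4},\qquad W_0=(1+\|x\|^2)^{(\nu-2)/2},\qquad V=W+aW_0,$$
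and let $u_a=2\nabla\ln(a+1/V)$. Its first derivatives have polynomial growth.

On $\mathbb R^q$, the function $(a+\|y\|^2)^{-\beta/2}$ is superharmonic for $a>0$ and $0\le\beta\le q-2$. So $1/W_0$ is superharmonic. So is $1/W$, because its factors depend on orthogonal variables. The map $(s,t)\mapsto(1/s+a/t)^{-1}$ is concave and increasing, so $1/V$ is superharmonic too. Hence
$$\mathcal Du_a=\frac{4\nabla^2(1/V)}{a+1/V}\le0 .$$

Next, $\|\nabla W\|\le C_a(1+\|x\|)^{\nu-3}$. For $\nu\ge4$ this follows from $\|\nabla W\|\le C_aW$ and $W\le C(1+\|x\|)^{(\nu-2)/2}$. For $\nu=3$ the gradient is bounded. The same bound holds for $\nabla W_0$, so
$$\|u_a\|\le\frac{2\|\nabla V\|}{a^3W_0^2}\le C_a'(1+\|x\|)^{1-\nu}\le C_a'(1+\|x\|)^{-2}.$$

As $a\to0$, $u_a$ converges almost everywhere to the correction in (1). Moreover,
$$\|u_a\|\le\frac{2\|\nabla V\|}{V}\le\sum_l\frac{\nu_l-2}{\|\Pi_lx\|}+\nu-2 .$$
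Since every $\nu_l\ge3$, this bound is square integrable against $\sup_{\theta\in\Omega}e^{-\|x-\theta\|^2/2}$. By dominated convergence, the excess risk $\mathbb E_\theta\mathcal Du_a$ tends to $\Delta^{\rm JS}(\theta)$ uniformly on $\Omega$. Take $u=u_a$ with $a$ small. □

### C. Proof of Theorem IV.1(b)

Constants here depend only on $\bar\mu$ and $\bar\sigma$. For bounded $m$, part (a) suffices, since its regret is at most $m$. So let $m$ be large, and put $R=m^{1/10}$.

**Messages.** For $\vartheta=(\mu,\xi)\in[-\bar\mu,\bar\mu]\times[0,1]$, let $g_\vartheta(y)=\xi(\mu-y)\chi_R(y)$, where $\chi_R$ is the one-dimensional cutoff. Then $\mathcal Dg_\vartheta(y)=v(\vartheta)\cdot f(y)$, where
$$v=(2\xi\mu,\,-2\xi,\,\xi^2\mu^2,\,-2\xi^2\mu,\,\xi^2),\qquad f=(\chi_R',\,(y\chi_R)',\,\chi_R^2,\,y\chi_R^2,\,y^2\chi_R^2).$$
The map $v$ is bounded and Lipschitz, and $\|f\|_\infty\le CR^2$. User $j$ sends:

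- the three bits $\mathbf 1\{x_j\le0\}$, $\mathbf 1\{x_j\le1\}$ and $\mathbf 1\{|x_j|\le R\}$;
- an unbiased random rounding $\hat f_j\in\{\pm CR^2\}^5$ of $f(x_j)$;
- its message in the infinite three-user ladder with $\ell_0=R$.

The expected length is at most $3+5+2=10$ bits.

**Estimator.** Under $G\in\mathcal G$, put $\tau^2=1+\sigma^2$ and $\vartheta_G=(\mu,\tau^{-2})$. The first two bits have means $q_0=\Phi(-\mu/\tau)$ and $q_1=\Phi((1-\mu)/\tau)$, where $\Phi$ is the standard normal distribution function. Thus
$$1/\tau=\Phi^{-1}(q_1)-\Phi^{-1}(q_0),\qquad\mu=-\tau\Phi^{-1}(q_0).$$
Clipping each quantity to its possible range gives a globally Lipschitz map that sends $(q_0,q_1)$ to $\vartheta_G$. Let $\hat\vartheta$ be its value at the empirical means of the two bits. Put
$$c_0=\frac1{5(1+\bar\sigma^2)},\qquad\hat S=\frac1m\sum_jv(\hat\vartheta)\cdot\hat f_j,\qquad w=\min\{1,\ e^{-\sqrt m(\hat S+3c_0)}\}.$$
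Define $\hat\vartheta_i,\hat S_i,w_i$ in the same way, omitting user $i$ from all sums.

With probability $1/m$, user $i$ applies the ladder decoder to a uniformly chosen pair of other users. Otherwise, provided at least two others report $|x_j|\le R$, it applies $g_{\hat\vartheta_i}$ with probability $w_i$. In all remaining cases it makes no correction.

**Excess risk.** Fix $x$. If fewer than three users lie in $[-R,R]$, the plug-in corrections contribute zero to $\Psi(x)$. The ladder contributes at most zero, by (7).

Suppose at least three users lie in $[-R,R]$. The ladder contributes $m^{-1}\binom{m-1}2^{-1}$ times the sum of its three-user functions $\Psi$ over all triples. By (7), this is at most $-m^{-3}R^{-2.9}$.

For the plug-in part, omitting one user gives $\|\hat\vartheta_i-\hat\vartheta\|\le C/m$ and $|\hat S_i-\hat S|\le CR^2/m$. Hence $|w_i/w-1|\le CR^2/\sqrt m$. Let $S=m^{-1}\sum_jv(\hat\vartheta)\cdot f(x_j)$, which is a function of $x$. Then
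$$\sum_iw_i\,\mathcal Dg_{\hat\vartheta_i}(x_i)\le w\,(mS+CR^4\sqrt m)=w\,(mS+Cm^{0.9}).$$
If $S\le-c_0$, this is negative for large $m$. If $S>-c_0$, Hoeffding's inequality for the roundings gives $\hat S\ge-2c_0$ except with probability $e^{-m^{0.6}/C}$. The expected contribution is then at most
$$CmR^2\big(e^{-c_0\sqrt m}+e^{-m^{0.6}/C}\big)=o(m^{-3}R^{-2.9}).$$
So $\Psi\le0$ almost everywhere, with strict inequality on a set of positive measure. Hence $\Delta<0$ everywhere.

**Regret.** Uniformly over $\mathcal G$, we have $\mathbb E_G\mathcal Dg_{\vartheta_G}(x_j)\to-\tau^{-2}\le-5c_0$ as $R\to\infty$. Also
$$\hat S_i=\frac1m\sum_{j\ne i}v(\vartheta_G)\cdot\hat f_j+O\big(R^2\|\hat\vartheta_i-\vartheta_G\|\big).$$
Apply Hoeffding's inequality to this sum and to the empirical means of the bits. Except with probability $Ce^{-m^{0.6}/C}$, we have $\hat S_i\le-3c_0$, hence $w_i=1$, and at least two other users lie in $[-R,R]$.

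Thus user $i$ applies $g_{\hat\vartheta_i}$ except on an event of probability $O(1/m)$ that is independent of $x_i$. On that event its correction is bounded by $1$. Its regret is the mean squared distance between its correction and the Bayes correction $\tau^{-2}(\mu-x_i)$. Since $\hat\vartheta_i$ is independent of $x_i$, the regret is at most
$$\frac Cm+C\,\mathbb E_G\|\hat\vartheta_i-\vartheta_G\|^2\ \mathbb E_G(1+x_i^2)+2\,\mathbb E_G\big[(x_i-\mu)^2\mathbf 1\{|x_i|>R/2\}\big]\le\frac{C'}m .$$
Summing over the $m$ users completes the proof. □
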